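\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Zh}{\widehat{Z}}

\title{A Short Proof of Exact Recovery by Semidefinite Programming with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the result of Esmaeili, Saad, and Nosratinia that semidefinite programming (SDP) attains the exact recovery threshold of community detection with side information. A single argument covers the censored and stochastic block models with partially revealed labels, noisy labels, or general finite-alphabet features. It completes a square in the primal objective, and controls the side information through two moments of the square root of its likelihood ratio. The only random matrix estimate needed is proved by a brief count of walks, and the converse follows by exchanging two labels. We also show that the original statement for general features needs an exception in a degenerate case. There the relaxation can fail to be tight, but the signs of its solution still recover the communities.
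\end{abstract}

\section{Introduction}

Community detection seeks the hidden labels of the nodes of a graph from its edges. Two standard models for this problem are the stochastic block model and the censored block model. In both, exact recovery (the correct classification of every node, with high probability) has a sharp threshold when the degrees are logarithmic in the size of the graph~\cite{ABH,MNS,AS,HWX2}.

Semidefinite programming (SDP) reaches this threshold in polynomial time, as shown by Hajek, Wu, and Xu~\cite{HWX1,HWX2} and by Bandeira~\cite{Ban}. Their proofs verify a dual certificate by comparing signed degrees with the spectral norm of the centered adjacency matrix. In~\cite{FC,GFL}, such certificates also bound the error of a relaxation that is not tight.

Observations attached to individual nodes, known as side information, can move the threshold. Saad and Nosratinia~\cite{SN} quantified this effect for the binary stochastic block model, and more general models were treated in~\cite{DFF,ADJP}. The resulting thresholds are attained by two-stage algorithms~\cite{SN,ADJP} and by a spectral method~\cite{GJ}. An SDP for a logarithmic number of samples per node was studied in~\cite{SZH}.

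Esmaeili, Saad, and Nosratinia~\cite{ESN} formulated SDP relaxations for both block models with three types of side information. Their main result is that these relaxations have the same threshold as maximum likelihood. It is stated as nine theorems, whose proofs use six dual certificates, imported spectral norm and large deviation estimates, and several parameter regimes. The difficulty specific to side information is a cross term that couples the displacements of individual nodes to a common displacement of all nodes.\footnote{In~\cite[Appendix C]{ESN} this term sits in a bracket that is dropped as nonnegative. The bracket is negative when the first coordinate of the test vector is small and nonzero, so that step needs a further argument.}

The contribution of this paper is one proof for all of these cases. Lowering the evidence in favor of each true label can only make recovery harder, so we may replace each log-likelihood ratio $h$ by a more convenient lower bound. We use $2(1-e^{-h/2})$, raised where necessary at nodes that the graph supports poorly. The second moment of this quantity is at most four times its mean, whatever the side information may be, and this makes the cross term negligible. The remaining probabilistic inputs are one Chernoff bound and a crude spectral norm bound, both proved here. No result of the cited papers is used.

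One qualification is necessary. For general features, the conclusion of~\cite[Theorems 5 and 9]{ESN} is false without a nondegeneracy condition (Theorem~\ref{thm:example}). We prove it under a condition weaker than the one implicit in the original proof (Remark~\ref{rem:scope}). With no such condition, we prove that rounding the solution gives exact recovery. The other seven theorems of~\cite{ESN} are proved as stated.

Several ingredients are borrowed. The vector form of the relaxation follows~\cite{GW}. The treatment of the graph term is a primal version of~\cite{HWX1,Ban}, used to bound errors as in~\cite{FC}. The square-root transform is Le Cam's device from asymptotic statistics~\cite{LC}. The norm bound uses the trace method~\cite{FK} and the comparison with a smaller complete graph from~\cite{BvH}. The converse follows the ambiguous-profile argument of~\cite{AS}, on a small set of nodes as in~\cite{ABH}.

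Notation: $\mathbf I$ and $\mathbf J$ are the identity and all-one matrices. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $z_+\triangleq\max(z,0)$. We write $[n]$ for $\{1,\dots,n\}$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

\section{System Model}

The true labels are $X^*=[x_1,\dots,x_n]^T\in\{\pm1\}^n$, and the goal is to recover $Z^*\triangleq X^*X^{*T}$. We observe a symmetric matrix $G$ with zero diagonal, and side information $Y=[y_1,\dots,y_n]^T$. Given $X^*$, the variables $G_{ij}$ ($i<j$) and $y_i$ are all independent. Let $p=a\frac{\log n}{n}$ and $q=b\frac{\log n}{n}$, with $a,b>0$ fixed.

\subsection{Binary Censored Block Model}
The labels are independent and uniform. For a fixed $\xi\in[0,\frac12]$, the entry $G_{ij}$ equals $x_ix_j$ with probability $p(1-\xi)$, equals $-x_ix_j$ with probability $p\xi$, and is zero otherwise. Set
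\[
T_1\triangleq\log\frac{1-\xi}{\xi},\qquad (\lambda,\mu)\triangleq\big(a(1-\xi),\,a\xi\big).
\]

\subsection{Binary Symmetric Stochastic Block Model}
The label vector is uniform subject to $\sum_ix_i=0$, as the relaxations of~\cite{ESN} presuppose. The entry $G_{ij}$ is Bernoulli with mean $p$ if $x_i=x_j$ and mean $q$ otherwise, where $a\ge b$. Set
\[
T_1\triangleq\log\frac{p(1-q)}{q(1-p)},\qquad (\lambda,\mu)\triangleq\Big(\frac a2,\frac b2\Big).
\]

In both models $T_1\to T\triangleq\log(\lambda/\mu)$. When $T_1$ is finite, the likelihood of an allowed label vector $X$ satisfies
\begin{equation}\label{eq:lik}
\PP(G|X)\propto\exp\big(\tfrac14T_1X^TGX\big).
\end{equation}

\subsection{Side Information}
Each $y_i$ lies in a fixed finite alphabet and has distribution $P_+$ or $P_-$ according to the sign of $x_i$. These distributions may depend on $n$. We assume that for each symbol $m$ the limits
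\[
\beta_\pm(m)\triangleq\lim_{n\to\infty}-\frac{\log P_\pm(m)}{\log n}\in[0,\infty]
\]
exist. This is \emph{general side information}; a fixed number of features per node is handled by regarding the feature vector as one symbol. \emph{Partially revealed labels} are the special case where $y_i=0$ with probability $\epsilon$ and $y_i=x_i$ otherwise. \emph{Noisy labels} are the case where $y_i=-x_i$ with probability $\alpha\in(0,\frac12)$ and $y_i=x_i$ otherwise.

Let $P\triangleq(P_++P_-)/2$, so that $nP(m)$ is the expected number of nodes showing $m$. Define the vector $\tilde Y$ of log-likelihood ratios and the squared Hellinger distance $\rho$ by
\[
\tilde y_i\triangleq\log\frac{P_+(y_i)}{P_-(y_i)},\quad
\rho\triangleq\sum_m\Big(\sqrt{P_+(m)}-\sqrt{P_-(m)}\Big)^2 .
\]
We call the side information \emph{degenerate} if, along some subsequence, $n\rho$ is bounded and $nP(m)$ has a finite positive limit for some $m$.

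\section{Detection via SDP}

\subsection{The Relaxations}
For noisy labels and general side information, the estimator $\Zh$ of~\cite{ESN} is the $Z$-component of a solution of
\begin{align}
\max_{Z,X}\quad & T_1\langle G,Z\rangle+2X^T\tilde Y\nonumber\\
\text{subject to}\quad&\begin{bmatrix}1&X^T\\X&Z\end{bmatrix}\succeq0,\quad Z_{ii}=1,\ i\in[n].\label{eq:sdp}
\end{align}
A term with $\tilde y_i=\pm\infty$ is read as the constraint $X_i=\pm1$. For partially revealed labels, $\Zh$ solves
\begin{align}
\max_Z\quad&\langle G,Z\rangle\nonumber\\
\text{subject to}\quad&Z\succeq0,\quad Z_{ii}=1,\ i\in[n],\nonumber\\
&\langle Z,YY^T\rangle=(Y^TY)^2.\label{eq:sdpP}
\end{align}
Under the stochastic block model, both programs carry the further constraint $\langle\mathbf J,Z\rangle=0$. The value $\xi=0$ makes $T_1$ infinite, so it is considered only with partially revealed labels.

The feasible points of~\eqref{eq:sdp} are described by unit vectors $z_0,\dots,z_n$ through
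\begin{equation}\label{eq:gram}
X_i=\langle z_0,z_i\rangle,\qquad Z_{ij}=\langle z_i,z_j\rangle,
\end{equation}
and $\langle\mathbf J,Z\rangle=0$ means $\sum_{i\in[n]}z_i=0$. The last constraint in~\eqref{eq:sdpP} says that the unit vectors $y_iz_i$ of the revealed nodes coincide. Calling their common value $z_0$ shows that~\eqref{eq:sdpP} is a special case of~\eqref{eq:sdp} when $0<T_1<\infty$.

\subsection{The Exact Recovery Threshold}
Let $\lambda_t\triangleq\lambda^{1-t}\mu^t$ and $\mu_t\triangleq\lambda^t\mu^{1-t}$, and define
\begin{align*}
\psi(t)&\triangleq\lambda+\mu-\lambda_t-\mu_t,\\
F_m(t)&\triangleq(1-t)\beta_+(m)+t\beta_-(m)+\psi(t),\\
I&\triangleq\min_m\sup_{0<t<1}F_m(t).
\end{align*}
The function $\psi$ is concave and symmetric about $\frac12$, with maximum $(\sqrt\lambda-\sqrt\mu)^2$. For the stochastic block model, this way of writing the threshold corresponds to the Chernoff--TV divergence of~\cite{ADJP}.

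\begin{Theorem}\label{thm:main}
Suppose $I>1$, in either block model.
\begin{enumerate}
\item[(a)] For any side information, w.h.p.\ every optimal $\Zh$ satisfies $\max_{i,j}|\Zh_{ij}-Z^*_{ij}|=o(1)$. In particular, the entrywise sign of $\Zh$ is $Z^*$.
\item[(b)] For partially revealed labels, noisy labels, or nondegenerate general side information, w.h.p.\ every optimal $\Zh$ equals $Z^*$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\begin{Theorem}\label{thm:converse}
Suppose $I<1$, in either block model. Then every estimator of $Z^*$ is correct with probability $o(1)$.
\end{Theorem}
\begin{proof}
Given in Appendix~\ref{app:converse}.
\end{proof}

\subsection{Closed Forms for the Three Types of Side Information}
We now check that $I$ gives the thresholds of~\cite{ESN}. For partially revealed labels, let $\epsilon=n^{-\beta+o(1)}$. Only the symbol $0$ can have finite $F_m$, so
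\[
I=\beta+(\sqrt\lambda-\sqrt\mu)^2 .
\]
This yields~\cite[Theorems 1, 2, and 7]{ESN}.

For a general symbol with finite exponents, let $\beta\triangleq\min(\beta_+,\beta_-)$ and $\beta_1\triangleq\beta_--\beta_+$. By symmetry,
\[
\sup_tF_m(t)=\beta+\max_{0\le t\le1}\big[t|\beta_1|+\psi(t)\big].
\]
Here $\psi'(t)=T(\lambda_t-\mu_t)$. If $|\beta_1|\ge T(\lambda-\mu)$, the maximum is at $t=1$ and equals $|\beta_1|$. Otherwise it occurs where $T(\mu_t-\lambda_t)=|\beta_1|$. Since $\lambda_t\mu_t=\lambda\mu$, at that point
\[
T(\mu_t+\lambda_t)=\gamma\triangleq\sqrt{\beta_1^2+4\lambda\mu T^2}.
\]
Solving $e^{(2t-1)T}=\mu_t/\lambda_t$ for $t$ gives the maximum
\[
\eta=\lambda+\mu-\frac\gamma T+\frac{|\beta_1|}2+\frac{|\beta_1|}{2T}\log\frac{\gamma+|\beta_1|}{\gamma-|\beta_1|}.
\]
The two choices of $(\lambda,\mu)$ turn $\eta$ into the functions $\eta(a,|\beta_1|)$ and $\eta(a,b,|\beta_1|)$ of~\cite{ESN}. This yields the conditions of~\cite[Theorems 5, 6, and 9]{ESN}, where the sufficient condition is required of every symbol and the converse condition of some symbol. Noisy labels have $\beta=0$ and $|\beta_1|=\lim\log(\frac{1-\alpha}\alpha)/\log n$, which yields~\cite[Theorems 3, 4, and 8]{ESN}.

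\subsection{Degenerate Side Information}
Nondegeneracy cannot be omitted from Theorem~\ref{thm:main}(b).

\begin{Theorem}\label{thm:example}
In either block model, suppose $\mu>0$ and $(\sqrt\lambda-\sqrt\mu)^2>1$. Let $y_i$ equal $x_i$ with probability $2/n$, equal $-x_i$ with probability $1/n$, and be zero otherwise. Then $I>1$, yet $Z^*$ is not optimal in~\eqref{eq:sdp} with probability at least $e^{-3}-o(1)$.
\end{Theorem}
\begin{proof}
Given in Appendix~\ref{app:example}.
\end{proof}

\begin{Remark}\label{rem:scope}
For general side information, the proof in~\cite{ESN} uses $X^{*T}\tilde Y\ge\sqrt n\log n$ w.h.p.\ (Lemma 12 there). The variable $e^{-X^{*T}\tilde Y/2}$ has mean $(1-\rho/2)^n$ and second moment at most one, so that bound forces $n\rho\to\infty$. Theorem~\ref{thm:main}(b) covers all such side information, including any that changes the threshold. It also covers arbitrarily weak side information, provided that each $nP(m)$ tends to zero or infinity.
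\end{Remark}

\section{Conclusion}
The optimality of SDP with side information follows from one deterministic inequality, in which the side information appears only through a lower bound on its log-likelihood ratios. The square-root transform supplies that bound for erasures, noise, and general features alike. Above the threshold, the relaxation can fail to be tight only for degenerate side information, and rounding then repairs it.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Probabilities are conditional on $X^*$ unless stated otherwise. We assume $0<T_1<\infty$ and treat the two extreme values at the end. Let $\delta\triangleq(\log n)^{4/5}$ and
\[
A_{ij}\triangleq G_{ij}x_ix_j,\quad d_i\triangleq T_1\sum_jA_{ij},\quad h_i\triangleq x_i\tilde y_i .
\]
Thus $d_i$ and $h_i\in(-\infty,\infty]$ measure the support that the graph and the side information give to the true label of node $i$.

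\subsection{A Sufficient Condition}
The first lemma is deterministic and holds for any vector $\tilde Y$.

\begin{Lemma}\label{lem:square}
Suppose $T_1\|G-\EE G\|\le\delta$. Let $s\in\{\pm1\}$ and $f\in\mathbb R^n$ satisfy
\begin{equation}\label{eq:sandwich}
3\delta-d_i\le f_i\le sh_i,\qquad i\in[n].
\end{equation}
Then every optimal $\Zh$ in~\eqref{eq:sdp} satisfies
\[
\max_{i,j}|\Zh_{ij}-Z^*_{ij}|\le\frac4\delta\Big(\frac{\|f\|^2}\delta-\sum_if_i\Big)_+ .
\]
\end{Lemma}

\begin{proof}
Represent an optimal point as in~\eqref{eq:gram}, and put $u_0=sz_0$ and $u_i=x_iz_i$. The objective at the feasible point $(sX^*,Z^*)$ minus the optimal value is
\[
\Delta=T_1\sum_{i<j}A_{ij}\|u_i-u_j\|^2+\sum_ish_i\|u_i-u_0\|^2\le0.
\]
If $h_i=\infty$, then $s=1$ and $u_i=u_0$, and that term is zero. Let $\bar u$ be the average of $u_1,\dots,u_n$, and put $v_i=u_i-\bar u$ and $c=\bar u-u_0$. The graph term of $\Delta$ equals
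\[
\sum_id_i\|v_i\|^2-T_1\sum_{i,j}A_{ij}\langle v_i,v_j\rangle .
\]
In the censored and stochastic models, respectively, $\EE A$ is
\[
p(1-2\xi)(\mathbf J-\mathbf I)\quad\text{and}\quad
\tfrac{p-q}2\mathbf J+\tfrac{p+q}2Z^*-p\mathbf I .
\]
We have $\sum_iv_i=0$, and in the stochastic model also $\sum_ix_iv_i=\sum_iz_i=0$. Hence $\sum_{i,j}\EE[A_{ij}]\langle v_i,v_j\rangle\le0$. Since $\|A-\EE A\|=\|G-\EE G\|$, it follows from~\eqref{eq:sandwich} that
\begin{align*}
0\ge\Delta&\ge\sum_i\big[(d_i-\delta)\|v_i\|^2+f_i\|v_i+c\|^2\big]\\
&\ge\sum_i\big[2\delta\|v_i\|^2+2f_i\langle v_i,c\rangle+f_i\|c\|^2\big]\\
&\ge\delta\sum_i\|v_i\|^2-\Big(\frac{\|f\|^2}\delta-\sum_if_i\Big)\|c\|^2 .
\end{align*}
The last step discards the squares $\delta\|v_i+f_ic/\delta\|^2$. To finish, note that $\|c\|\le2$ and that, for $i\ne j$,
\[
|\Zh_{ij}-Z^*_{ij}|=\tfrac12\|v_i-v_j\|^2\le\|v_i\|^2+\|v_j\|^2.\qedhere
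\]
\end{proof}

The next lemma shows that the norm hypothesis holds w.h.p. The sharp order $\sqrt{\log n}$ from~\cite{HWX1,HWX2} is not needed.

\begin{Lemma}\label{lem:norm}
W.h.p., $\|G-\EE G\|=O((\log n)^{3/4})$.
\end{Lemma}

\begin{proof}
Let $M=(G-\EE G)/2$, so that $|M_{ij}|\le1$ and $\EE M_{ij}^2\le p$. Let $\ell=2\lceil(a+1)\log n\rceil\ge2np$. A closed walk of length $\ell$ contributes to $\EE\operatorname{tr}M^\ell$ only if it traverses each of its edges at least twice. If such a walk has $k$ vertices, it has at least $k-1$ edges, so $k-1\le\ell/2$ and it contributes at most $p^{k-1}$. Its relabelings in $[n]$ together contribute at most $n(\ell/2)^{k-1}$, while it has at least $\ell(\ell/2)^{k-1}$ relabelings in $[\ell]$. Therefore
\[
\EE\operatorname{tr}M^\ell\le nN/\ell,
\]
where $N$ is the number of such walks on the vertex set $[\ell]$.

Call a vertex \emph{heavy} if more than $\sqrt\ell$ steps of the walk end there, and \emph{light} otherwise. There are at most $\sqrt\ell$ heavy vertices, and a light vertex meets at most $2\sqrt\ell$ edges. Call a step \emph{cheap} if it ends at a heavy vertex, or leaves a light vertex along an edge already traversed. Given the heavy set and the earlier steps, a cheap step has at most $3\sqrt\ell$ possible destinations.

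At least half of all steps are cheap. Among steps with two light ends, at least half repeat an edge. Among the other steps, at least half end at a heavy vertex, because a closed walk enters the heavy set as often as it leaves it.

Choose the starting vertex, the heavy set, the positions of $\ell/2$ cheap steps, and then the steps in order. This gives
\[
N\le\ell\cdot2^\ell\cdot2^\ell\cdot(3\sqrt\ell)^{\ell/2}\ell^{\ell/2}\le\ell\,(7\ell^{3/4})^\ell .
\]
By Markov's inequality, $\PP(\|M\|\ge7e\ell^{3/4})\le ne^{-\ell}\le1/n$.
\end{proof}

\subsection{Choice of $f$}
We first show that~\eqref{eq:sandwich} can be satisfied. For fixed $t\in(0,1)$, independence and $1+z\le e^z$ give
\begin{align}
\EE e^{-td_i}&\le n^{\lambda(e^{-tT}-1)+\mu(e^{tT}-1)+o(1)}\nonumber\\
&=n^{-\psi(t)+o(1)}.\label{eq:mgf}
\end{align}
For each symbol $m$, choose $t$ with $F_m(t)>1$. If $x_i=1$, Markov's inequality gives
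\begin{multline*}
\PP(y_i=m,\ d_i+h_i<3\delta)\\
\le e^{3t\delta}P_+(m)^{1-t}P_-(m)^t\,\EE e^{-td_i}=o(1/n).
\end{multline*}
If $x_i=-1$, use the exponent $1-t$ and $\psi(1-t)=\psi(t)$. By the union bound, w.h.p.
\begin{equation}\label{eq:margin}
d_i+h_i\ge3\delta\qquad\text{for all }i\in[n].
\end{equation}

Now set
\[
g_i\triangleq2(1-e^{-h_i/2}),\qquad f_i\triangleq\max(g_i,\,3\delta-d_i).
\]
Since $g_i\le h_i$, \eqref{eq:margin} implies~\eqref{eq:sandwich} with $s=1$. For either value of $x_i$, the definition of $\rho$ gives
\begin{equation}\label{eq:moments}
\EE g_i=\rho,\qquad\EE g_i^2\le4\rho .
\end{equation}

If $f_i=g_i$ or $f_i\le0$, then $f_i^2\le g_i^2$. Otherwise, under~\eqref{eq:margin}, we have $0<f_i=3\delta-d_i\le h_i$, and so
\[
g_i\ge2(1-e^{-f_i/2})=4e^{-f_i/4}\sinh(f_i/4)\ge f_ie^{-f_i/4}.
\]
In all cases, therefore,
\[
f_i^2\le g_i^2\big(1+e^{(3\delta-d_i)/2}\big).
\]
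The variables $g_i$ and $d_i$ are independent, and $\psi(\frac12)>0$. By~\eqref{eq:mgf} and~\eqref{eq:moments}, the right side has mean at most $8\rho$ for large $n$. Markov's inequality then gives $\|f\|^2\le\delta n\rho/2$ w.h.p. For any $\omega\to\infty$, Chebyshev's inequality gives $\sum_if_i\ge\sum_ig_i\ge n\rho-\omega\sqrt{n\rho}$ w.h.p. Hence, w.h.p.,
\[
\frac{\|f\|^2}\delta-\sum_if_i\le\omega\sqrt{n\rho}-\frac{n\rho}2\le\frac{\omega^2}2 .
\]
With $\omega=\delta^{1/4}$, Lemma~\ref{lem:square} bounds every entry of $\Zh-Z^*$ by $2/\sqrt\delta$ in absolute value, which proves~(a). If $n\rho\to\infty$, the choice $\omega=\sqrt{n\rho}/2$ makes the middle expression zero, which proves~(b) in that case.

\subsection{Very Weak Side Information}
Passing to subsequences, it remains to prove~(b) when $n\rho$ is bounded and each $nP(m)$ converges in $[0,\infty]$. Since $\rho\to0$, some symbol has $\beta_+=\beta_-=0$. Thus $\psi(\frac12)\ge I>1$, and~\eqref{eq:mgf} gives $\min_id_i\ge4\delta$ w.h.p. For partially revealed labels $h_i\ge0$, so Lemma~\ref{lem:square} with $f=0$ completes the proof.

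In the other cases each $nP(m)$ tends to zero or infinity (noisy labels have $P(m)=\frac12$). W.h.p.\ only symbols of the second kind occur; call them \emph{frequent}. Write $P_\pm=P(1\pm\theta)$, so that $\sum_mP\theta^2\le\rho$. For a frequent symbol $\theta\to0$, and hence $\log(P_+/P_-)=O(|\theta|)$.

Let $w=\log(P_+/P_-)-\kappa$ on frequent symbols and $w=0$ elsewhere. In the censored model take $\kappa=0$. In the stochastic model every feasible $X$ sums to zero, so a constant shift does not affect the objective, and we choose $\kappa$ to make $\sum_mPw=0$. We may therefore replace $h_i$ by $x_iw(y_i)$. Centering does not increase the second moment, so
\[
\sigma^2\triangleq n\sum_mPw^2=O(1),\qquad\max_m|w(m)|=o(1)\,\sigma .
\]

The $h_i$ are independent, unconditionally in the censored model and given $X^*$ in the stochastic model. In both cases $\EE\|h\|^2=\sigma^2$ and $\EE h_i=\sum_mP\theta w$. By Cauchy--Schwarz, $(\EE h_i)^2\le\rho\sigma^2/n$, so $\sum_ih_i$ has variance $(1-o(1))\sigma^2$. If $\sigma>0$, the Lindeberg central limit theorem shows that this sum falls in any given interval of length $o(\sigma)$ with probability $o(1)$. Together with Markov's inequality for $\|h\|^2$, this gives w.h.p.
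\[
\Big|\sum_ih_i\Big|\ge\frac\sigma{\sqrt\delta}\ge\frac{\|h\|^2}\delta ,
\]
which also holds if $\sigma=0$. Choose $s$ with $s\sum_ih_i\ge0$, and let $f=sh$. Then~\eqref{eq:sandwich} holds because $d_i\ge4\delta$ and $f_i=o(1)$, and Lemma~\ref{lem:square} gives $\Zh=Z^*$.

\subsection{Extreme Values of $T_1$}
If $T_1=0$, then~\eqref{eq:margin} still holds and says that every $h_i$ is positive. In~\eqref{eq:sdp} this forces $X=X^*$ at the optimum, and hence $\Zh=Z^*$. In~\eqref{eq:sdpP} it means that all labels are revealed, so only $Z^*$ is feasible.

If $\xi=0$, the program is~\eqref{eq:sdpP}, whose solutions do not change when the objective is multiplied by a positive constant. Replace $T_1$ by a constant $\tau>0$ with $\beta+a(1-e^{-\tau/2})>1$. The proof above then applies with $t=\frac12$ throughout and $a(1-e^{-\tau/2})$ in place of $\psi(\frac12)$.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

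We find many pairs of nodes whose labels can be exchanged without changing the posterior probability. Assume first that $\mu>0$. Choose a symbol $m$ attaining $I$, and a maximizer $t$ of $F\triangleq F_m$ on $[0,1]$. Whether or not $t$ is an endpoint,
\begin{equation}\label{eq:opt}
F(t)=I,\qquad tF'(t)\ge0\ge(1-t)F'(t).
\end{equation}

Condition on $X^*$, and let $U$ consist of $\lfloor n/\log^2n\rfloor$ nodes from each community, which is possible w.h.p. The \emph{profile} of $i\in U$ is $(y_i,R_i^+,R_i^-)$, where $R_i^\pm$ counts the nodes $j\notin U$ with $G_{ij}x_j=\pm1$. The profiles are independent of each other and of the edges inside $U$.

The pair $(R_i^+,R_i^-)$ is multinomial in the censored model and a pair of independent binomials in the stochastic model. Its mean is asymptotic to $(\lambda,\mu)\log n$ if $x_i=1$, and to $(\mu,\lambda)\log n$ if $x_i=-1$. Let $K(\nu,\zeta)\triangleq\zeta-\nu+\nu\log(\nu/\zeta)$. By Stirling's formula, a node with label $\pm1$ has the profile
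\begin{equation}\label{eq:profile}
\big(m,\ \lfloor\lambda_t\log n\rfloor,\ \lfloor\mu_t\log n\rfloor\big)
\end{equation}
with probability $n^{-E_\pm+o(1)}$, where
\begin{align*}
E_+&=\beta_+(m)+K(\lambda_t,\lambda)+K(\mu_t,\mu)\\
&=F(t)-tF'(t),\\
E_-&=\beta_-(m)+K(\lambda_t,\mu)+K(\mu_t,\lambda)\\
&=F(t)+(1-t)F'(t).
\end{align*}
By~\eqref{eq:opt}, both exponents are at most $I<1$.

A node of $U$ has a neighbor in $U$ with probability $O(1/\log n)$. By Markov's inequality, w.h.p.\ at least half of the nodes of $U$ in each community have no such neighbor. Given the edges inside $U$, the number of these nodes with profile~\eqref{eq:profile} is binomial in each community, with mean at least $n^{1-I-o(1)}$. Both numbers therefore exceed $\log n$ w.h.p.

Take one such node $i$ with label $1$ and one such node $j$ with label $-1$. Then $y_i=y_j$, $G_{ij}=0$, and $(GX^*)_i=(GX^*)_j$. Exchanging their labels preserves the prior, the likelihood of $Y$, and the quadratic form in~\eqref{eq:lik}. Thus, w.h.p., at least $\log n$ label vectors have the same posterior probability as $X^*$, and that probability is at most $1/\log n$. An estimate of $Z^*$ is compatible with at most two label vectors, so it is correct with probability at most $2/\log n+o(1)$.

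If $\xi=0$, use the profile $(0,0,0)$, which has probability $n^{-\beta-a+o(1)}=n^{-I+o(1)}$ under both labels. The selected nodes are isolated and unrevealed, and the same exchange applies.

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

The symbol $0$ has $\beta_\pm=0$, so $I=\psi(\frac12)>1$. The numbers of correct and incorrect nonzero symbols converge to independent Poisson variables with means $2$ and $1$. With probability tending to $\frac12\cdot2e^{-3}$, there is exactly one of each and they lie in the same community. Name these nodes $i,j$ so that $\tilde y_i=\log2=-\tilde y_j$. Any feasible point with $Z=Z^*$ has $z_i=z_j$, and hence objective value $T_1\langle G,Z^*\rangle$.

Choose two nodes $i',j'$ in the other community, and set
\[
z_0=(0,1),\qquad z_k=(x_k\cos\phi_k,\ \sin\phi_k),
\]
where $\phi_i=\phi_{i'}=\phi$, $\phi_j=\phi_{j'}=-\phi$, and all other angles are zero. The sum $\sum_{k\in[n]}z_k$ does not depend on $\phi$, so this point is feasible in both models. As $\phi\to0$ with $n$ fixed, its objective value is
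\[
T_1\langle G,Z^*\rangle+4(\log2)\sin\phi+O(\phi^2).
\]
For small $\phi>0$ this exceeds $T_1\langle G,Z^*\rangle$, so $Z^*$ is not optimal.

\end{document}
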